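# Attainable Price Laws on Trees with a Network of Relative Performance Concerns: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fujii constructed market-clearing mean-field equilibria on binomial trees for populations of exponential investors who benchmark against one another. We ask which price laws a given network can produce when the liabilities, multiplied by risk aversion, lie in $[0,a]$. For zero net supply and every network covered by Fujii's existence theorems, we find an explicit critical size $a^*\in(0,\infty]$. Below it, every continuous-time limit of equilibrium prices on Cox–Ross–Rubinstein trees is equivalent to the Black–Scholes law. At or above it, every law on positive continuous paths with the given initial price is such a limit, even with liabilities that depend on the stock only through its terminal price. Here the liabilities and the non-traded factor may vary with the number $N$ of periods. When path-dependent liabilities are allowed, the most extreme equilibrium odds at the critical size are of exact order $N^{2/3}$.

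## 1 Introduction

This paper concerns the inverse problem for the price-formation model of Fujii [10]. In that model, $m$ populations with exponential utility trade one stock on a binomial tree. Each agent carries a partly unhedgeable liability and compares her wealth with the average wealth of each population. Market clearing determines the transition probabilities of the stock. For a fixed number of periods, these lie strictly between zero and one, so the equilibrium price law is equivalent to the risk-neutral law.

Relative performance games with exogenous prices were studied by Espinosa & Touzi [8]. Frei & dos Reis [9] showed that they can fail to have an equilibrium in continuous time. Bielagk, Lionnet & dos Reis [2] price a derivative endogenously, for concern rates in $[0,1]$. In incomplete markets, clearing leads to systems of quadratic backward stochastic differential equations. Without relative concerns, these have been solved under smallness or weak-interaction conditions by Kardaras, Xing & Žitković [14], Fujii & Sekine [11], Sekine [16] and Horst, Schmidek & Zhang [13], and for Markovian data by Xing & Žitković [17]. All these works go from the data to the prices.

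The opposite direction is classical in general equilibrium. The Sonnenschein–Mantel–Debreu theorem (see [6]) says that aggregate excess demand is essentially unrestricted. He & Leland [12] characterize the diffusion prices consistent with a representative agent. Constantinides & Duffie [5] support a broad class of arbitrage-free prices by a suitable choice of uninsurable income.

We fix the preferences and the network, impose a bound on the liabilities, and ask what restrictions on prices survive as trading becomes frequent. One might expect bounded hedging needs to force bounded risk premia. This turns out to be true only up to a critical size.

The network assigns to population $p$ a weight $\pi_p$, proportional to its centrality times its mean risk tolerance. The weights sum to one but may be negative. Put
$$
a^*:=\rho+\sinh\rho,\qquad \rho:=\log\frac{\sum_p\max(\pi_p,0)}{\sum_p\max(-\pi_p,0)},
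$$
with $a^*=\infty$ if no weight is negative. An economy has size $a$ if every liability, multiplied by its owner's risk aversion, lies in $[0,a]$. Under zero net supply and the non-degeneracy condition of [10], we prove the following.

- If $a<a^*$, the relative entropies between the equilibrium and risk-neutral price laws have explicit bounds that do not depend on the number of periods or on the shocks. Every limit under Cox–Ross–Rubinstein scaling is equivalent to the Black–Scholes law (Theorems 3.1 and 5.1).
- If $a\ge a^*$, every law on positive continuous paths with the given initial price is a limit of equilibrium laws. Path-independent liabilities suffice, provided that they and the non-traded factor may vary with $N$ (Theorem 5.1).
- If $a^*<\infty$ and path-dependent liabilities are allowed, the most extreme equilibrium odds are of order $\min\{N^{2/3},(a^*-a)^{-1}\}$ at and just below the threshold. Just above it, they grow exponentially in $N$ at a rate of order $(a-a^*)^{3/2}$ (Theorem 4.1).

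The proofs rest on the observation that one period of the equilibrium recursion consists of two averages, taken in different coordinates. We construct a function adapted to both. This is the special-function method of Burkholder [4], and it is related to the bi-convexity of Aumann & Hart [1]. To remove path dependence, we borrow the idea of lamination from the calculus of variations (see Müller [15]).

Section 2 rewrites the equilibrium recursion. Section 3 treats subcritical liabilities, Section 4 the behavior near the threshold, and Section 5 the continuous-time limits. Section 6 gives examples and Section 7 concludes.

## 2 Market clearing with signed weights

### 2.1 The setup and notation

We use the model of [10, Section 3] with zero external order flow. At each of $N$ periods the stock price is multiplied by $\tilde u$ or $\tilde d$, and cash by $\beta\in(\tilde d,\tilde u)$. Put $u=\tilde u-\beta$ and $d=\tilde d-\beta$. The risk-neutral probabilities of the two moves are
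$$q_+=q:=\frac{-d}{u-d},\qquad q_-=1-q.$$
We write $Q$ for the risk-neutral law of the price path $\mathbf S^N=(S_0,\dots,S_N)$.

The common factor $Y$ is a finite-state Markov chain, possibly time-inhomogeneous, with $Y_0$ constant. Its transitions do not depend on the stock, and its next value is conditionally independent of the next stock move. A *node* at date $n$ is a value of $(\mathbf S^n,Y_n)$. A period is *without news* if $Y$ does not move in it.

Population $p\in\{1,\dots,m\}$ has relative size $w_p$. An agent in it knows at date $0$ her initial wealth, her risk aversion $\gamma^p$ and her concerns $(\theta_{p,k})_{k\le m}$. These are bounded, and $\gamma^p$ is bounded away from zero. She also observes a Markov shock process $Z^p$. These private data are i.i.d. within each population and independent of everything else. She maximizes the expectation of
$$-\exp\Big(-\gamma^p\Big(\mathcal X_N-\sum_k\theta_{p,k}\bar{\mathcal X}^k_N-F^p(\mathbf S^N,Y_N,Z^p_N)\Big)\Big),$$
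where $\mathcal X$ is her self-financing wealth, $\bar{\mathcal X}^k$ is the mean wealth of population $k$ given the common shocks, and $F^p$ is bounded.

In a *market-clearing mean-field equilibrium* (MC-MFE), the mean wealths are generated by the optimal strategies, and the mean stock positions $\bar\phi_p$ satisfy $\sum_pw_p\bar\phi_p=0$ at every node. We denote the equilibrium law of the price path by $P^S$.

Let $\Theta_{p,k}=\mathbb E[\theta_{p,k}]$ and $\tau_p=\mathbb E[1/\gamma^p]$, and define
$$b:=\operatorname{adj}(I-\Theta)^\top w .$$
When $I-\Theta$ is invertible, $b$ is a multiple of the Bonacich centrality $(I-\Theta^\top)^{-1}w$; see [3].

**Assumption 2.1.** $(b,\tau)\ne0$.

This assumption is in force throughout. It holds exactly when Theorem 3.2 or Theorem 3.3 of [10] applies. Indeed, if $I-\Theta$ is invertible, $(b,\tau)$ is $\det(I-\Theta)$ times the aggregate risk tolerance of [10]. If the kernel is one-dimensional, with right and left null vectors $\kappa$ and $\kappa'$, then $(b,\tau)$ is a nonzero multiple of $(w,\kappa)(\kappa',\tau)$. If the kernel is larger, $b=0$.

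Set
$$\pi_p:=\frac{b_p\tau_p}{(b,\tau)},\qquad \nu:=\sum_p\max(-\pi_p,0).$$
If $\nu=0$, put $a^*=\infty$. Otherwise put
$$\rho:=\log\frac{1+\nu}{\nu},\qquad a^*:=\rho+\sinh\rho,\qquad x^*:=\rho-\sinh\rho<0.$$
We shall use the identities
$$a^*+x^*=2\rho,\qquad a^*-x^*=2\sinh\rho=\frac{1+2\nu}{\nu(1+\nu)}.\tag{2.1}$$

**Definition 2.1.** The *network* consists of $w$ and the laws of $(\gamma^p,(\theta_{p,k})_k)$, and is fixed. An *economy* is a choice of $Y$, $(Z^p)$ and $(F^p)$. It has *size $a$* if $0\le\gamma^pF^p\le a$ a.s. for all $p$. It is *path-independent* if each $F^p$ is a function of $(S_N,Y_N,Z_N^p)$.

### 2.2 The equilibrium recursion

At a node, let $p_\pm$ be the equilibrium probabilities of the two stock moves, and let
$$\ell:=\log\frac{p_+q_-}{p_-q_+}$$
be their log-odds relative to $Q$. We use the following result.

**Proposition 2.1** ([10, Lemma 3.1 and Theorems 3.1–3.3]). *Every economy has a unique MC-MFE. It satisfies the following recursion, with $V_N^p=e^{\gamma^pF^p}$. At a node at date $n-1$, let $e^{A^\pm}$ be the conditional expectation of $V_n^p$ given the agent's information and the next stock move. Put $\gamma_n=\beta^{N-n}\gamma^p$ and $\psi=\phi-\sum_k\theta_{p,k}\bar\phi_k$, where $\phi$ is her position. Then*
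$$\gamma_n(u-d)\psi=\ell+A^+-A^-,\qquad V^p_{n-1}=p_+e^{A^+-\gamma_nu\psi}+p_-e^{A^--\gamma_nd\psi}.\tag{2.2}$$

Let $E$ be the disjoint union of the probability spaces $(\Omega^p,\mathbb P^p)$ of one representative agent from each population. Define a signed measure on $E$ by
$$d\Pi=\frac{b_p}{(b,\tau)\gamma^p}\,d\mathbb P^p\quad\text{on }\Omega^p .$$
Then $\Pi=(1+\nu)\mu_+-\nu\mu_-$, where $\mu_\pm$ are probability measures carried by the populations of positive and negative weight. If $\nu=0$, the second term is absent.

At each node we regard $v_n:=\log V_n$ and $A^\pm$ as bounded functions on $E$. Let $\mathcal E_n$ denote conditional expectation given the population and the private information at date $n$. Since $\gamma^p$ is known at date $0$, this is also a conditional expectation under $\mu_+$ and $\mu_-$. At the node $(\mathbf s,y)$,
$$e^{A^\pm}=\sum_{y'}\mathbb P(Y_n=y'\mid Y_{n-1}=y)\,\mathcal E_{n-1}\big[e^{v_n(\mathbf s\pm,\,y')}\big],\tag{2.3}$$
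where $\mathbf s\pm$ are the two continuations of $\mathbf s$. Finally, put
$$W(v):=e^{-\Pi(v)},\qquad \bar A:=q_+A^++q_-A^-,\qquad h(\ell):=\log(q_+e^\ell+q_-)-q_+\ell .$$
Note that $h(\ell)=\sum_\pm q_\pm\log(q_\pm/p_\pm)\ge0$.

**Lemma 2.1.** *At every node,*
$$\ell=\Pi(A^-)-\Pi(A^+),\qquad v_{n-1}=\bar A-h(\ell),\tag{2.4}$$
$$W(v_{n-1})=\sum_\pm q_\pm W(A^\pm),\qquad p_\pm=q_\pm\frac{W(A^\pm)}{W(v_{n-1})}.\tag{2.5}$$
*If the economy has size $a$, each $v\in\{v_n,A^\pm\}$ satisfies*
$$v\le a,\qquad \operatorname{osc}v\le a,\qquad W(v)\ge\underline W:=e^{-(1+\nu)a}.\tag{2.6}$$

*Proof.* Divide the first equation of (2.2) by $\gamma^p$, take expectations, multiply by $b_p$ and sum over $p$. The left side becomes a multiple of
$$b^\top(I-\Theta)\bar\phi=\det(I-\Theta)(w,\bar\phi)=0.$$
This gives the formula for $\ell$.

Next, $p_+=q_+e^\ell/(q_+e^\ell+q_-)$, while $\gamma_nu\psi=q_-(\ell+A^+-A^-)$ and $\gamma_nd\psi=-q_+(\ell+A^+-A^-)$. The two terms of $V_{n-1}^p$ therefore equal $q_\pm e^{\bar A-h(\ell)}$. This proves (2.4), and (2.5) follows by applying $\Pi$.

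By (2.3), (2.4) and backward induction, each $v$ takes values in an interval $[s,s+a]$ with $s\le0$. Hence $\Pi(v)\le(1+\nu)(s+a)-\nu s\le(1+\nu)a$. ∎

We call (2.3) the *factor step* and (2.4) the *stock step*. The tree enters them only through $q$, which we treat as a free parameter until Section 5.

**Remark 2.1** (Economic interpretation of negative weights). Under Assumption 2.1, $I-\Theta$ maps $w^\perp$ bijectively onto $b^\perp$. The latter contains a strictly positive vector exactly when $\nu>0$. Thus $\nu>0$ means that some zero-sum transfer between the populations improves the mean relative performance of all of them.

## 3 Liabilities below the critical size

### 3.1 A function adapted to both steps

Define
$$\mathcal Lg:=g''+(1+2\nu)g'+\nu(1+\nu)g .$$

**Lemma 3.1.** *Let $\nu>0$, $0\le a<\bar a$ and $\varepsilon\ge0$. Let $g,\tilde g:(-\bar a,\bar a)\to(0,\infty)$ satisfy $g\le\tilde g\le e^\varepsilon g$. Suppose that $g$ is concave, and that $\tilde g$ is $C^1$ and piecewise $C^2$ with $\mathcal L\tilde g\le0$. Then, in every $N$-period economy of size $a$, each $v\in\{v_n,A^\pm\}$ satisfies*
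$$W(v)\le\frac{2\bar a}{\bar a-a}\,e^{\nu a+N\varepsilon}.$$

*Proof.* On the convex set $\{\operatorname{osc}v\le a\}$ define
$$\varphi(v):=\iint\log g\big(v(\omega)-v(\omega')\big)\,\mu_+(d\omega)\mu_-(d\omega'),\qquad \Phi:=\Pi+\varphi .$$
Define $\tilde\Phi$ in the same way from $\tilde g$. Then $\Phi\le\tilde\Phi\le\Phi+\varepsilon$.

**(Step 1)** *The factor step.* The function $k(s)=s^{1+\nu}\tilde g(\log s)$ is $C^1$ and satisfies $k''(s)=s^{\nu-1}\mathcal L\tilde g(\log s)\le0$ piecewise. Hence $B(s,s'):=s'k(s/s')$ is concave on the cone $\{|\log(s/s')|<\bar a\}$, and so is $\log B$. Moreover,
$$\tilde\Phi(v)=\iint\log B\big(e^{v(\omega)},e^{v(\omega')}\big)\,\mu_+(d\omega)\mu_-(d\omega').$$
Applying $\mathcal E_{n-1}$ to both arguments of $B$ amounts to a conditional expectation under $\mu_+\otimes\mu_-$. Jensen's inequality and (2.3) give $\tilde\Phi(A^\pm)\ge\min_{y'}\tilde\Phi(v_n(\mathbf s\pm,y'))$. Consequently,
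$$\Phi(A^\pm)\ge\min_{y'}\Phi(v_n(\mathbf s\pm,y'))-\varepsilon .$$

**(Step 2)** *The stock step.* The functional $e^\varphi$ is a geometric mean of positive concave functionals, so it is concave. It is also unchanged when a constant is added to $v$. With $\lambda=\min_\pm\Phi(A^\pm)$, Lemma 2.1 gives
$$W(v_{n-1})\le e^{-\lambda}\sum_\pm q_\pm e^{\varphi(A^\pm)}\le e^{-\lambda}e^{\varphi(\bar A)}=e^{-\lambda}e^{\varphi(v_{n-1})}.$$
That is, $\Phi(v_{n-1})\ge\lambda$.

**(Step 3)** Since $\Pi(v_N)\ge-\nu a$, backward induction yields
$$\Pi(v)\ge-\nu a-N\varepsilon+\log\frac{\min_{[-a,a]}g}{\max_{[-a,a]}g}.$$
For a positive concave function on $(-\bar a,\bar a)$, the last ratio is at least $(\bar a-a)/(2\bar a)$. ∎

For $\nu>0$ we shall use the following solution of $\mathcal LG=0$:
$$G(z):=\frac{(1+\nu)^2e^{-\nu z}-\nu^2e^{-(1+\nu)z}}{1+2\nu}.$$
It is positive exactly for $z>-2\rho$, and
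$$G(0)=1,\qquad G'(0)=-\frac1{2\sinh\rho},\qquad G''(z)=\frac{\nu^2(1+\nu)^2}{1+2\nu}e^{-\nu z}(1-e^{-z}).\tag{3.1}$$

### 3.2 Uniform bounds on the price law

Let $H(\cdot\,|\,\cdot)$ denote relative entropy.

**Theorem 3.1.** *Let $a<a^*$. Put*
$$R:=\frac{2a^*}{a^*-a}\,e^{(1+2\nu)a}\quad\text{if }\nu>0,\qquad R:=e^a\quad\text{if }\nu=0.$$
*For every $N$, every $q\in(0,1)$ and every economy of size $a$, we have $e^{|\ell|}\le R$ at all nodes, and*
$$H(Q\,|\,P^S)\le R^2,\qquad H(P^S\,|\,Q)\le R^3 .$$

*Proof.* **(Step 1)** Suppose $\nu>0$, and define on $(-a^*,a^*)$
$$g(x):=\begin{cases}G(x-x^*),&x\le x^*,\\ (a^*-x)/(2\sinh\rho),&x\ge x^*.\end{cases}$$
By (2.1) and (3.1), $g$ is positive, $C^2$ and concave. We have $\mathcal Lg=0$ to the left of $x^*$, and $\mathcal Lg=\nu(1+\nu)(g-1)\le0$ to the right. Lemma 3.1 with $\tilde g=g$ and $\varepsilon=0$, together with (2.6), gives
$$\underline W\le W(v)\le R\,\underline W,\qquad v\in\{v_n,A^\pm\}.\tag{3.2}$$
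If $\nu=0$, then $\Pi$ is a probability measure. Jensen's inequality in (2.3), together with (2.5), gives $W\le1$, which is again (3.2). In both cases $e^{|\ell|}\le R$ by (2.4).

**(Step 2)** Put $\chi_n:=\mu_+(e^{2v_n})$. Since $\mu_+(v_n)\ge\Pi(v_n)-\nu a\ge a-\log R$, we have
$$e^{2a}R^{-2}\le\chi_n\le e^{2a}.$$
Let $\mathbb P$ be the equilibrium law of $(S,Y)$. Let $\hat{\mathbb P}$ be the law obtained by replacing $p_\pm$ with $q_\pm$; its stock marginal is $Q$. Two applications of Jensen's inequality give, at each node at date $n-1$,
$$\mathbb E[\chi_n\mid\text{node}]\ge\mu_+\Big(\sum_\pm q_\pm\frac{p_\pm}{q_\pm}e^{2A^\pm}\Big)\ge\mu_+\big(e^{2\bar A-h(\ell)}\big)=e^{h(\ell)}\chi_{n-1}.$$
Under $\hat{\mathbb P}$ the same argument gives the lower bound $e^{2h(\ell)}\chi_{n-1}$. Under either law, the conditional increment of $\chi$ is thus at least $e^{2a}R^{-2}h(\ell)$. Summing over the dates, we obtain
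$$\hat{\mathbb E}\sum_nh(\ell_n)\le R^2,\qquad \mathbb E\sum_nh(\ell_n)\le R^2 .$$
The first expression is $H(\hat{\mathbb P}\,|\,\mathbb P)$. For the reverse entropy, $|(\log h'')'|\le1$ implies
$$\sum_\pm p_\pm\log\frac{p_\pm}{q_\pm}=\int_0^\ell s\,h''(s)\,ds\le e^{|\ell|}\int_0^\ell s\,h''(\ell-s)\,ds=e^{|\ell|}h(\ell).$$
Hence $H(\mathbb P\,|\,\hat{\mathbb P})\le R^3$. Passing to the stock marginals does not increase either entropy. ∎

**Remark 3.1.** For $\nu=0$, Step 1 is the discrete form of a known a priori bound for exponential agents; compare [14, 17]. That argument needs $\Pi$ to be positive.

## 4 Behavior near the critical size

In this section $\nu>0$ and $q\in[1/3,2/3]$. The positive constants $c,C,\eta_0$ depend only on $\nu$, and $c,C$ may change from line to line. Let $R_N(a)$ be the supremum of $e^{|\ell|}$ over all nodes of all $N$-period economies of size $a$.

### 4.1 A cycle that amplifies the odds

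Call an economy *simple* if $\gamma^pF^p$ equals $f_+$ in all populations of positive weight, $f_-$ in all populations of negative weight, and $0$ otherwise. Here $f_\pm\in[0,a]$ are functions of $(\mathbf S^N,Y_N)$. Any such pair is allowed: take $Z^p\equiv\gamma^p$ and $F^p=f_\pm/Z^p_N$.

In a simple economy $v_n$ takes one value $v_+$ under $\mu_+$ and one value $v_-$ under $\mu_-$. We call $z=(x,W):=(v_+-v_-,W(v))$ the *state*. Conversely,
$$(e^{v_+},e^{v_-})=\mathbf V(z):=W^{-1}\big(e^{-\nu x},e^{-(1+\nu)x}\big).$$
By (2.3)–(2.5), the stock step averages $z$ and the factor step averages $\mathbf V(z)$.

A state is *$n$-attainable* if it is the initial state of a simple $n$-period economy of size $a$. The state $(0,1)$ is $0$-attainable, and every $x\in[-a,a]$ occurs in a $0$-attainable state. If $z,z'$ are $n$-attainable, the following states are $(n+1)$-attainable.

- **(S)** The state $qz+(1-q)z'$. Add an initial period without news, whose stock move selects one of the two economies. Afterwards the factor is the pair of their independent factors.
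- **(F)** The state $\mathbf V^{-1}(\lambda\mathbf V(z)+(1-\lambda)\mathbf V(z'))$, for any $\lambda\in[0,1]$. Add an initial period in which the factor selects the economy, and let the liabilities ignore the first stock move.

Let $M_n(x)$ be the supremum of $W$ over the $n$-attainable states $(x,W)$, and write $M_n:=M_n(x^*)$. For $|x|\le a$, $M_n(x)$ is nondecreasing in $n$ and at least $\underline W$.

**Lemma 4.1.** *For $0\le\eta\le\eta_0$ and $N\ge1$,*
$$M_{N-1}\ge c\min\{N^{2/3},\eta^{-1}\}\quad\text{if }a=a^*-\eta,\qquad M_{N-1}\ge c\,e^{cN\eta^{3/2}}\quad\text{if }a=a^*+\eta .$$

*Proof.* Take $\eta_0<\min(\rho,1)$, so that $|x^*|<a$.

**(Step 1)** *A renewal inequality.* Fix an integer $k\ge1$, and put $\delta=q^k$ and
$$x_j:=x^*+q^{k-j}(a-x^*),\qquad0\le j\le k .$$
Then $x_k=a$ and $x_j=qx_{j+1}+(1-q)x^*$. Applying (S) $k$ times gives, for $n\ge k+1$,
$$M_{n-1}(x_0)\ge(1-q)\sum_{j<k}q^jM_{n-2-j}+\delta\underline W .$$

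Now apply (F) to a state $(x_0,W_0)$ and a state with first coordinate $-a$. Since $-a<x^*<x_0$, we can choose $\lambda\in(0,1)$ so that the result has the form $(x^*,W)$. The linear functional $e^{v_+}-e^{-a}e^{v_-}$ of $\mathbf V$ equals $\Psi(x)/W$, where
$$\Psi(x):=e^{-\nu x}(1-e^{-a-x}).$$
It vanishes when $x=-a$. Thus $\Psi(x^*)/W=\lambda\Psi(x_0)/W_0$, and so $W\ge\alpha W_0$ with $\alpha:=\Psi(x^*)/\Psi(x_0)\ge c$. Combining the two estimates, we get
$$M_n\ge\Lambda\,\mathbb E[M_{n-D}]+c\delta,\qquad n\ge k+1.\tag{4.1}$$
Here $\Lambda:=\alpha(1-\delta)$ and $\mathbb P(D=2+j)=(1-q)q^j/(1-\delta)$ for $0\le j<k$. Note that $\mathbb ED\le2+q/(1-q)\le4$.

**(Step 2)** *The gain per cycle.* Since $1-\delta=(a-x_0)/(a-x^*)$,
$$\log\Lambda=\int_{x^*}^{x_0}\Gamma(a,x)\,dx,\qquad\Gamma(a,x):=\nu-\frac1{e^{a+x}-1}-\frac1{a-x}.$$
By (2.1),
$$\Gamma(a^*,x^*)=\nu-\frac{\nu^2}{1+2\nu}-\frac{\nu(1+\nu)}{1+2\nu}=0,\qquad\partial_x\Gamma(a^*,x^*)=\frac1{4\sinh^2\rho}-\frac1{(a^*-x^*)^2}=0.$$
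Also $\partial_a\Gamma>0$, and $(a,x)$ stays in a compact set on which $\Gamma$ is smooth. Therefore
$$\log\Lambda\ge\delta\big(c\,(a-a^*)^+-C(a^*-a)^+-C\delta^2\big).\tag{4.2}$$

**(Step 3)** Let $a=a^*-\eta$ and $\epsilon:=\max\{\eta,N^{-2/3}\}$. Since $M_{N-1}\ge\underline W$, we may assume that $\epsilon$ is small. Choose $k$ with $q\sqrt\epsilon<\delta\le\sqrt\epsilon$. Then (4.1) and (4.2) give
$$M_n\ge(1-C_1\epsilon^{3/2})\,\mathbb E[M_{n-D}]+c_1\sqrt\epsilon$$
for some $c_1,C_1>0$. With $c_2:=c_1/(C_1+4)$, we claim that $M_n\ge c_2\sqrt\epsilon\,(n-k)$ for $n\le\epsilon^{-3/2}$. This is trivial for $n\le k$. For larger $n$, induction gives
$$M_n\ge c_2\sqrt\epsilon\,(n-k-4-C_1)+c_1\sqrt\epsilon=c_2\sqrt\epsilon\,(n-k).$$
Take $n=\lfloor\epsilon^{-3/2}\rfloor-1\le N-1$. Since $k\le C\log(1/\epsilon)$, we obtain $M_{N-1}\ge c/\epsilon$.

**(Step 4)** Let $a=a^*+\eta$ with $\eta>0$. Choose $k$ with $qc_3\sqrt\eta<\delta\le c_3\sqrt\eta$, where $c_3$ is small. By (4.2), $\Lambda\ge\Lambda_0:=e^{c\eta^{3/2}}$. Jensen's inequality gives $\mathbb E[\Lambda_0^{-D/4}]\ge\Lambda_0^{-1}$. By (4.1) and induction, $M_n\ge\underline W\Lambda_0^{(n-k)/4}$ for all $n$. Since $(k+1)\eta^{3/2}\le C$, the claim follows. ∎

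**Remark 4.1** (Economic interpretation of the cycle). The factor step adds a possible shock that places the whole liability on the populations of negative weight. When continuation values are high, this hurts everyone, but it hurts those populations more. It can therefore lower the signed aggregate $\Pi(v)$. The stock steps then restore the difference $v_+-v_-$, at some cost. The size $a^*$ is where an infinitesimal cycle breaks even.

### 4.2 The growth of the odds

**Theorem 4.1.** *Let $\nu>0$, $q\in[1/3,2/3]$ and $N\ge1$. For $0\le\eta\le\eta_0$,*
$$c\min\{N^{2/3},\eta^{-1}\}\le R_N(a^*-\eta)\le C\min\{N^{2/3},\eta^{-1}\}.$$
*For $0<\eta\le\eta_0$,*
$$c\,e^{cN\eta^{3/2}}\le R_N(a^*+\eta)\le C\eta^{-1}e^{CN\eta^{3/2}} .$$

*Proof.* Applying (S) to $(x^*,W)$ and $(0,1)$ produces an initial node with $e^\ell=W$. Hence $R_N(a)\ge M_{N-1}$, and Lemma 4.1 gives the lower bounds.

For the upper bounds, let $\delta>0$ be small and let $l$ be the tangent line to $G$ at $\delta$. It is decreasing and vanishes at $z_\delta=\delta-G(\delta)/G'(\delta)$. By (3.1),
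$$z_0=2\sinh\rho,\qquad \frac{dz_\delta}{d\delta}=\frac{G(\delta)G''(\delta)}{G'(\delta)^2}\ge c\delta.$$
So the interval $(-2\rho,z_\delta)$ has length $2\bar a$ with $a^*+c\delta^2\le\bar a\le a^*+1$. On it define
$$\tilde g:=G\ \text{ on }(-2\rho,\delta],\qquad\tilde g:=l\ \text{ on }[\delta,z_\delta),\qquad g:=\min(\tilde g,l).$$

The function $\tilde g$ is positive and $C^1$. We have $\mathcal L\tilde g=0$ to the left of $\delta$, and $\mathcal Ll\le\mathcal Ll(\delta)=-G''(\delta)<0$ to the right.

Since $G$ is strictly convex on $[0,\delta]$, we have $g=l$ on a neighborhood of $[0,z_\delta)$. On $(-2\rho,0)$, $g$ is a minimum of concave functions. Thus $g$ is concave.

Finally, for $z\le\delta$, (3.1) gives
$$G(z)-l(z)=\int_z^\delta(s-z)G''(s)\,ds\le C(\delta^3+z^-\delta^2)-c\,(z^-)^3,$$
where $z^-=\max(-z,0)$. The right side is at most $C\delta^3$, and $l(z)\ge G(\delta)\ge1/2$. Hence $g\le\tilde g\le e^{C\delta^3}g$.

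The operator $\mathcal L$ has constant coefficients, so we may center the interval at $0$ and apply Lemma 3.1. With (2.4) and (2.6), this gives
$$R_N(a)\le\frac{C}{\bar a-a}\,e^{CN\delta^3},\qquad a<\bar a .$$
For $a\le a^*$, take $\delta$ to be a small multiple of $N^{-1/3}$ to get $CN^{2/3}$. The bound $C/\eta$ comes from Theorem 3.1. For $a=a^*+\eta$, take $\delta$ to be a multiple of $\sqrt\eta$ with $\bar a\ge a^*+2\eta$, decreasing $\eta_0$ if necessary. ∎

On a finite tree, the same cycle lets us prescribe the price law exactly, except in a final stretch of periods.

**Corollary 4.1.** *Let $\nu>0$, $q\in[1/3,2/3]$ and $a\ge a^*$. Let $P^*$ be a law of $(S_0,\dots,S_n)$ with density $\zeta>0$ under $Q$, and put $M=\max\zeta/\min\zeta$. If $N-n\ge CM^{3/2}$, some $N$-period economy of size $a$ has equilibrium law $P^*$ up to date $n$. If $a>a^*$, it suffices that $N-n\ge C_a(1+\log M)$, where $C_a$ depends on $\nu$ and $a$.*

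*Proof.* By Lemma 4.1, some simple $(N-n)$-period economy of size $a$ has initial value $W>M$. Multiply its liabilities by a number in $[0,1]$. By continuity, every $W\in[1,M]$ is obtained with the same factor.

Let the first $n$ periods be without news. After the path $\mathbf s$, run the economy with $W=\zeta(\mathbf s)/\min\zeta$. By (2.5), $W$ is a $Q$-martingale up to date $n$, and after normalization it is the density process of the equilibrium law. ∎

## 5 Continuous-time limits

Fix $T,\sigma,S_0>0$ and $r\ge0$. We use the Cox–Ross–Rubinstein scaling
$$\Delta=T/N,\qquad\tilde u=1/\tilde d=e^{\sigma\sqrt\Delta},\qquad\beta=e^{r\Delta},$$
for $N$ large, so that $q\to1/2$. Let $\mathcal C$ be the space of continuous real paths on $[0,T]$ starting at $0$, with the uniform norm and coordinate process $X$. We identify a price path with the linear interpolation of $\log(S_n/S_0)$.

By Donsker's theorem, the risk-neutral laws $Q_N$ converge weakly to the Black–Scholes law $Q_\infty$. Under $Q_\infty$, $X$ is a Brownian motion with volatility $\sigma$ and drift $r-\sigma^2/2$. We write $(P_t)$ for its semigroup.

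### 5.1 Removing path dependence

A *block* of length $K$ consists of a $K$-period factor and functions $f_\pm(j,y)\in[0,a]$ that are periodic in $j\in\mathbb Z$. Let $J_K$ be the number of up-moves in $K$ periods. The *profile* $z(j)$ of the block is the initial state of the simple economy with liabilities $f_\pm(j+J_K,Y_K)$.

Adding an initial period without news replaces $z(j)$ by $qz(j+1)+(1-q)z(j)$. Finitely many blocks with nearly constant profiles can therefore be given a common length without loss of accuracy. By taking products, they can also be given a common factor.

For a given length and factor, $z(j)$ is a continuous function of $q$ and of finitely many liability values in $[0,a]$. Consequently,
$$\text{for }q\in[1/3,2/3],\ z(j)\text{ lies in a compact set that does not depend on }f_\pm.\tag{5.1}$$

**Lemma 5.1.** *Let $\nu>0$ and $a=a^*$. For every $M\ge1$ and $\varepsilon>0$, there is a block with $\sup_j|z(j)-(0,M)|<\varepsilon$ for all $q$ near $1/2$.*

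*Proof.* By periodicity and continuity, it suffices to treat $q=1/2$. Let $\mathcal A\subset\mathbb R\times(0,\infty)$ be the set of states which, viewed as constant functions of $j$, are uniform limits of profiles. It contains the $0$-attainable states. It is closed under (F), because that construction turns two blocks into a block and $\mathbf V$ is a homeomorphism.

We show that $\mathcal A$ is convex. Take two blocks with a common length $K$ and a common factor, whose profiles are within $\varepsilon$ of $z$ and $z'$. Define new liabilities of period $L+L'$. They agree with those of the first block for $0\le j<L$ and with those of the second for $L\le j<L+L'$.

Except at $2K$ points per period, the new profile agrees with the corresponding old one. At those points it is bounded independently of $L,L'$, by (5.1). For large $L,L'$ with $L/(L+L')$ close to $\lambda$, its mean over a period is thus within $2\varepsilon$ of $\lambda z+(1-\lambda)z'$.

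Now add many initial periods without news. The binomial law modulo $L+L'$ tends to the uniform law, so the profile tends uniformly to its mean. This proves convexity.

Hence $\mathcal A$ is also closed under (S), and it contains every attainable state. By Lemma 4.1, it contains $(x^*,W)$ with $W$ arbitrarily large. It also contains $(a,\underline W)$ and $(0,1)$. Since $x^*<0<a$, convexity gives $(0,M)\in\mathcal A$ for all $M\ge1$. ∎

### 5.2 The limits of equilibrium price laws

**Theorem 5.1.** *Let Assumption 2.1 hold, with zero net supply and the scaling above.*

1. *Let $a<a^*$. For any sequence of $N$-period economies of size $a$, the equilibrium laws are tight on $\mathcal C$. Every limit point $P_\infty$ is equivalent to $Q_\infty$, with $H(Q_\infty|P_\infty)\le R^2$ and $H(P_\infty|Q_\infty)\le R^3$.*
2. *Let $a^*\le a<\infty$. For every Borel probability measure $\mu$ on $\mathcal C$, there are path-independent $N$-period economies of size $a$ whose equilibrium laws converge weakly to $\mu$ as $N\to\infty$.*

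*Proof of 1.* For every event $B$,
$$P^S(B)\log\frac1{Q_N(B)}\le H(P^S|Q_N)+\log2.$$
Theorem 3.1 and the tightness of $(Q_N)$ therefore give tightness. Relative entropy is jointly lower semicontinuous under weak convergence on a Polish space [7, Lemma 1.4.3]. Both entropy bounds pass to the limit, and together they imply equivalence.

*Proof of 2.* We may take $a=a^*$. Let $\mathcal M$ be the set of laws that are limits as in the statement. It is weakly closed, by a diagonal argument.

Fix $k\ge1$, and put $s=T/(k+1)$ and $T_i=is$. For $1\le i\le k$, let $\zeta_i^+$ and $\zeta_i^-$ be strictly positive step functions on $\mathbb R$ with finitely many jumps. Define a function $\xi_i$ and a law $\mu^\zeta$ by
$$\frac1{\xi_i}:=\frac1{P_{T-T_i}\zeta_i^+}+\frac1{P_{T-T_i}\zeta_i^-},\qquad\frac{d\mu^\zeta}{dQ_\infty}:=\prod_{i=1}^k\frac{\xi_i(X_{T_i})}{P_s\xi_i(X_{T_{i-1}})}.\tag{5.2}$$
Steps 1–3 show that finite mixtures of these laws belong to $\mathcal M$. Step 4 shows that such mixtures are dense. A common rescaling of the $\zeta_i^\pm$ does not change $\mu^\zeta$, so in Steps 1–3 we assume $\zeta_i^\pm\ge1$.

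**(Step 1)** *The economy.* Fix $\epsilon\in(0,1/2)$ and let $n_i=\lfloor NT_i/T\rfloor$. At date $n_i$, if no alarm has occurred yet, the factor raises alarm $(i,+)$ or alarm $(i,-)$, each with probability $\epsilon^i$. The factor remembers the alarm. We attach the step function $\zeta_i^\pm$ to alarm $(i,\pm)$, and the constant function $\epsilon^{-k-1}$ to the scenario without an alarm.

These functions take finitely many values $M\ge1$. For each value choose a block $f^M_\pm$ from Lemma 5.1 with accuracy $\varepsilon$. Give the blocks a common length $K$ and a common factor, and run that factor in the last $K$ periods. There is no other news.

In the scenario with step function $\zeta$, let the liabilities be $f^M_\pm(J_N,\cdot)$ with $M=\zeta(X_T)$. Both $J_N$ and $X_T$ are functions of $S_N$. The economy is therefore path-independent and has size $a$.

**(Step 2)** *The states.* Let $N$ be large. At date $N-K$, the state in that scenario is within $\varepsilon$ of $(0,\zeta)$ evaluated at the current log-price, unless the log-price is within $K\sigma\sqrt\Delta$ of a jump of $\zeta$. The number of exceptional lattice points is bounded independently of $N$. So is the state at those points, by (5.1).

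Over periods without news, the state is averaged with binomial weights. Over a stretch of order $N$ periods, the largest weight tends to zero, so the exceptional points are negligible. By the central limit theorem, the state at date $n_i$ after alarm $(i,\pm)$ is within $\varepsilon+o(1)$ of $(0,P_{T-T_i}\zeta_i^\pm)$, uniformly in the price.

Define $W_{k+1}:=\epsilon^{-k-1}$ and, backward in $i$,
$$\frac1{W_i}:=\frac{\epsilon^i}{\xi_i}+\frac{1-2\epsilon^i}{P_sW_{i+1}}.\tag{5.3}$$
These functions are bounded, uniformly continuous and at least $1$.

On the line $x=0$, the factor step averages $1/W$. Suppose there is no alarm before date $n_i$, and consider the state produced by the factor step at $n_i$, as a function of the log-price at $n_i$. By backward induction and the continuity of $\mathbf V^{\pm1}$, it converges uniformly to $(0,W_i)$ when first $N\to\infty$ and then $\varepsilon\to0$. We let $\varepsilon=\varepsilon_N\to0$ so slowly that this convergence holds along $N$ and $K=o(\sqrt N)$.

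**(Step 3)** *The price law.* The transitions of the factor do not depend on the stock. Conditioning on the path of the factor therefore leaves the stock's transition probabilities at each node unchanged. Condition on the absence of alarms.

Between dates $n_{i-1}$ and $n_i$, with $n_0=0$, the ratios $p_\pm/q_\pm$ in (2.5) telescope. By Step 2, their product differs from
$$W_i(X_{T_i})\big/P_sW_i(X_{T_{i-1}})$$
by a uniform $o(1)$. Between $n_k$ and $N-K$ the product tends uniformly to $1$. The last $K$ periods move $X$ by $o(1)$. The conditional law thus converges weakly to the law in (5.2) with $W_i$ in place of $\xi_i$.

The probability of an alarm is at most $2k\epsilon$. Backward induction in (5.3) shows that
$$\frac1{\epsilon^iW_i}=\frac1{\xi_i}+O(\epsilon)$$
uniformly. Letting $\epsilon\to0$ and diagonalizing, we get $\mu^\zeta\in\mathcal M$.

For a finite mixture, let the factor select one of the constructions at date $1$, with the mixing weights as probabilities. From date $1$ on, the transition probabilities are those of the selected construction. The first stock move has size $\sigma\sqrt\Delta$. It does not affect the limit, since the convergence above is uniform in the price. Hence finite mixtures of the laws (5.2) belong to $\mathcal M$.

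**(Step 4)** *Density.* Fix a path $\mathbf x\in\mathcal C$ and $\lambda>0$, and write $\mathbf x_i=\mathbf x(T_i)$. Let $e_i^\pm$ be the multiple of $y\mapsto e^{\pm\lambda y}$ for which
$$P_{T-T_i}e_i^\pm(y)=e^{\pm\lambda(y-\mathbf x_i)}.$$
Let the step functions $\zeta_i^\pm$ tend pointwise to $e_i^\pm$, with $\zeta_i^\pm\le1+e_i^\pm$. Then $\xi_i\le2$ and
$$\xi_i(y)\to\frac1{2\cosh\lambda(y-\mathbf x_i)}.$$
By dominated convergence and Scheffé's lemma, the laws (5.2) converge in total variation to the law defined by these limiting $\xi_i$.

Now let $\lambda\to\infty$. Given $X_{T_{i-1}}$, the law of $X_{T_i}$ is a Gaussian law reweighted by $1/\cosh\lambda(y-\mathbf x_i)$. It concentrates at $\mathbf x_i$, locally uniformly in the starting point. Given the values $X_{T_i}$, the rest of the path has the same conditional law as under $Q_\infty$. The weak limit therefore consists of Brownian bridges through the points $(T_i,\mathbf x_i)$, followed by a free motion on $[T_k,T]$.

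As $k\to\infty$, these laws tend to the Dirac mass at $\mathbf x$, by the uniform continuity of $\mathbf x$ and of Brownian paths. So $\mathcal M$ contains all finite mixtures of Dirac masses. These are weakly dense, and $\mathcal M$ is closed. ∎

**Remark 5.1.** For $a\ge a^*$, the limiting log-price can be a fractional Brownian motion, or a deterministic path that outgrows the money market account. Every approximating market is nevertheless free of arbitrage and has a unique MC-MFE. For $a<a^*$, every limit is a semimartingale with quadratic variation $\sigma^2t$.

## 6 Examples

For a single population, $\pi_1=1$ and $a^*=\infty$, whatever the strength of the relative concern. The same value of $a^*$ arises if $\Theta$ has nonnegative entries and spectral radius below one, since then $(I-\Theta^\top)^{-1}w\ge w$.

The second two-population example in [10, Section 4.2] has $w_1=w_2$, $\tau_1=\tau_2$ and
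$$\Theta=\begin{pmatrix}\vartheta&0.1\\0&\vartheta\end{pmatrix}.$$
Here $b$ is proportional to $(1-\vartheta,\,1.1-\vartheta)$, and Assumption 2.1 fails only at $\vartheta=1.05$. For the other values, $a^*$ is finite exactly when $1<\vartheta<1.1$, and then
$$\rho=\Big|\log\frac{1.1-\vartheta}{\vartheta-1}\Big|.$$
For instance, $\vartheta=1.04$ gives $a^*=\log(3/2)+5/12\approx0.82$, and $a^*\to0$ as $\vartheta\to1.05$. This whole window lies between the consecutive values $\vartheta=1.0$ and $\vartheta=1.2$ plotted in [10].

## 7 Concluding remarks

With zero net supply, the single number $a^*=\rho+\sinh\rho$ decides whether a bound on the liabilities restricts limiting prices. Below it, only changes of measure of the Black–Scholes model with bounded entropy can occur. From it onward, every continuous price law can.

The constructions use rare factor shocks and liabilities that vary with $N$. We have not determined whether liabilities given by one fixed smooth function, with a diffusive factor, can produce a singular limit. The lower bounds of Theorem 4.1 use path-dependent liabilities. For path-independent ones the threshold is the same, by Theorem 5.1, but the growth rates remain open.
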